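\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\N}{\mathsf N}
\newcommand{\D}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\FI}{FI}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sinc}{sinc}

\title{Isoperimetry does not make diffusion models reproducible:\\
same-seed lower bounds for every sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

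\begin{document}
\maketitle

\begin{abstract}
Chen, Chewi, Li, Li, Salim, and Zhang proved that an accurate score estimate
yields a sample whose \emph{law} is close to the data distribution. We ask
whether this can be improved to a guarantee on the \emph{sample}: given the
same seed, do nearby scores produce nearby outputs? Gr\"onwall's inequality
gives such a guarantee with a loss of $e^{\LL}$, where $\LL$ is the
time-integrated Lipschitz constant of the probability flow. We prove that
every sampler, even with unlimited computation, loses $e^{\Omega(\LL/\ln\LL)}$.
This holds for data which (1) have log-Sobolev constant $1$, so that the laws
themselves suffer no loss in Wasserstein distance; (2) have globally Lipschitz
scores at every noise level; and (3) have scores that are close uniformly in
space and time. A polylogarithmic Lipschitz constant already forces a loss of
$\widetilde\Omega(\sqrt d)$ in dimension $d$. In a second example, a constant
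$L^2$ score error forces every sampler to return outputs that are almost as
far apart as independent samples, although the two laws are at constant
Wasserstein distance.
\end{abstract}

\section{Introduction}

A score-based generative model (SGM) turns a random seed into a sample using
estimates of the scores $\nabla\ln q_t$ of noised versions of a data
distribution $q$. The work \cite{CCL} showed that $L^2$-accurate estimates
suffice to approximate $q$ in total variation, at a cost polynomial in the
dimension $d$ and in the Lipschitz constant $L$ of the scores. Guarantees of
this kind, which concern the law of the output, have since been sharpened and
matched by lower bounds \cite{BDDD,XP,CCC,GMRR}.

Experiments suggest something stronger. Independently trained models, started
from the same seed, often produce nearly the same image \cite{KGSM,ZZL,WZP}.
The natural way to prove such a statement is to follow the two runs side by
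side. In Section~4 of \cite{CCL}, the authors observe that the reverse process
may be expansive when $q$ is not log-concave, so that arguments of this type
tend to incur exponential factors. This is their reason for working with
information divergences, which avoid those factors but say nothing about
individual seeds.

Can the exponential loss be removed by a better analysis or a better sampler?
The best hope is for data satisfying a log-Sobolev inequality (LSI). An LSI
substitutes for convexity in much of sampling theory \cite{VW}, and it ensures
that distributions with close scores are close in the Wasserstein distance
$W_2$. Thus each \emph{pair} of them has a good coupling. The results we know
of leave the question open for one of three reasons.
\begin{enumerate}
\item \textbf{They concern laws.} The lower bounds of \cite{XP,CCC,GMRR} do
not constrain the way in which seeds are assigned to samples.
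\item \textbf{They concern one sampler.} Stability has been studied for
particular maps, such as the probability flow \cite{BDD,CPZ,CEP} and the
optimal transport map \cite{MDC}.
\item \textbf{They use singular data.} The obstructions to coupling many
measures at once in \cite{KN,ANN,LA} come from atomic measures, which have no
score and satisfy no LSI.
\end{enumerate}

\subsection{Our contributions}

We show that the exponential loss cannot be removed.

\begin{theorem}[informal, see Theorem~\ref{thm:main} and
Corollary~\ref{cor:gronwall}]
There are distributions with log-Sobolev constant $1$ and $L$-Lipschitz scores
on which every accurate sampler amplifies some uniformly small score error by
a factor $\exp(L^{\Omega(1)})$. In terms of the integrated Lipschitz constant
$\LL$, the best possible factor lies between $\exp(\Omega(\LL/\ln\LL))$ and
$\exp(\LL)$.
\end{theorem}

For $1$-strongly log-concave data the factor is $1$, so here convexity cannot
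be replaced by isoperimetry. The sampler in the theorem may be given the
density of the data and unlimited time. In particular, a different
discretization or a different forward process, such as the critically damped
Langevin diffusion considered in \cite{CCL}, does not help. The bound also
applies to every rule for choosing transport maps from a fixed reference
measure.

\paragraph{Complete decorrelation.}
With $L^2$ score errors and no restriction on $L$, the instability can be as
large as the data. Theorem~\ref{thm:chaos} gives a family of $1$-Lipschitz
images of a Gaussian such that, for every accurate sampler, some two members
with score error $O(1)$ and $W_2$ distance $O(1)$ have same-seed outputs almost
as far apart as independent samples, namely $\Theta(\sqrt d)$. At score error
$\varepsilon\le1$ the expected displacement is $\Omega(\varepsilon\sqrt d)$,
and this order is optimal.

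\subsection{Prior work}

The upper bound $e^{\LL}$ is the standard Gr\"onwall estimate for the flow of
Kim and Milman \cite{KM}; see \cite{BDD,CPZ,CEP} for more refined stability
results. Our other upper bound is correlated sampling \cite{KT,AS}. We include
both only to show that the lower bounds are tight or nearly so.

The closest earlier lower bounds are those of Khot and Naor \cite{KN} and of
Li and Anantharam \cite{LA}. The latter formulated the problem of coupling a
family of measures so that every pair is nearly optimally coupled. The Fourier
argument in Section~\ref{sec:chaos} is that of \cite{KN}. What we add there is
the use of a sparse generator over the circle, which makes the measures
Lipschitz images of a Gaussian.

Our main construction starts from a rotating pair of atoms, which was used in
\cite{MDC} to show that optimal transport maps are at best
$\frac12$-H\"older in the target. The new ingredients are a chain of double
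covers, which restores the LSI without removing the obstruction, and a
separation of scales, which keeps the scores globally Lipschitz. To verify
the LSI we follow the arguments of \cite{Sch} for mixtures and of \cite{OR}
for two-scale measures.

\section{Background}

\subsection{Background on SGMs}

\paragraph{Forward process.}
Let $q_t$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,Z$, where $X\sim q$ and $Z$
is an independent standard Gaussian. As in \cite{CCL}, we say that $q$ has
$L$-Lipschitz scores if $\nabla\ln q_t$ is $L$-Lipschitz for every $t\ge0$.
The probability flow $\dot y_t=-y_t-\nabla\ln q_t(y_t)$ has marginals $q_t$,
and its integrated Lipschitz constant is
\[
\LL(q):=\int_0^\infty\sup_y\|I+\nabla^2\ln q_t(y)\|\,\D t .
\]

\paragraph{Seeded samplers.}
A \emph{sampler} assigns to each score field $s=(s_t)_{t\ge0}$ a random vector
on one fixed probability space, whose points are the seeds. We write $\A(q)$
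for its output on the exact scores of $q$. Any rule is allowed, provided that
along a parametrized family the output is jointly measurable in the parameter
and the seed.

\paragraph{Score error.}
In our examples, the estimate of the score of $q$ is the exact score of
another distribution $q'$. We call $q,q'$ \emph{uniformly $\varepsilon$-close}
if
\begin{equation}\label{eq:close}
|\nabla\ln q_t(y)-\nabla\ln q'_t(y)|\le\varepsilon e^{-t}
\qquad\text{for all }y\in\R^d,\ t\ge0 .
\end{equation}
This is stronger than the $L^2$ assumption of \cite{CCL}. We also use the
time-integrated $L^2$ error, which is the quantity that enters Girsanov's
theorem. For Gaussian smoothings of compactly supported measures, de Bruijn's
identity reads
\begin{equation}\label{eq:debruijn}
\int_0^\infty\E_{q_t}|\nabla\ln q_t-\nabla\ln q'_t|^2\,\D t=\KL(q\,\|\,q') .
\end{equation}

\subsection{Background on log-Sobolev inequalities}

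We say that $q$ satisfies LSI$(C)$ if $\KL(p\|q)\le\frac C2\FI(p\|q)$ for all
$p$, where $\FI(p\|q):=\E_p|\nabla\ln(p/q)|^2$. Equivalently,
$\Ent_q(g^2)\le2C\,\E_q|\nabla g|^2$ for all smooth $g$. We use the following
facts from \cite{BGL}. An $\alpha$-strongly log-concave measure satisfies
LSI$(1/\alpha)$. Products preserve LSI$(C)$, and a $K$-Lipschitz map turns it
into LSI$(K^2C)$. Finally, LSI$(C)$ implies Gaussian concentration, the
Poincar\'e inequality $\Var_qg\le C\,\E_q|\nabla g|^2$, and, by the
Otto--Villani theorem,
\begin{equation}\label{eq:talagrand}
W_2(p,q)\le C\sqrt{\FI(p\|q)} .
\end{equation}
In particular, uniformly $\varepsilon$-close distributions satisfying LSI$(1)$
have $W_2(q,q')\le\varepsilon$.

\section{Results}

\subsection{Results for data with Lipschitz scores}

\begin{theorem}[amplification]\label{thm:main}
There is a universal constant $C$ with the following property. Let $n\ge C$
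and $k\ge1$ be integers, let $d=4nk$, and let $0<\varepsilon\le\sqrt k/n$.
There are centered distributions $q^0,q^1,\dots,q^M=q^0$ on $\R^d$ such that:
\begin{enumerate}
\item each $q^i$ satisfies {\rm LSI}$(1)$;
\item each $q^i$ has $(\ln n)^C$-Lipschitz scores, and
$\LL(q^i)\le C\ln n\,\ln\ln n$;
\item $q^i$ and $q^{i+1}$ are uniformly $\varepsilon$-close, and hence
$W_2(q^i,q^{i+1})\le\varepsilon$;
\item for every sampler $\A$ there is an index $i$ with
\[
\underbrace{W_2\bigl(\law\A(q^i),q^i\bigr)}_{\text{sampling error}}
+\underbrace{\bigl(\E|\A(q^i)-\A(q^{i+1})|^2\bigr)^{1/2}}_{\text{same-seed error}}
\ \ge\ \frac{\sqrt n}{(\ln n)^C}\,\varepsilon .
\]
\end{enumerate}
If $\TV(\law\A(q^i),q^i)\le1/n$ for all $i$, then item 4 holds without its
first term.
\end{theorem}
\begin{proof}
See Section~\ref{sec:main}.
\end{proof}

Other dimensions are covered by appending independent standard Gaussian
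coordinates. For $k=1$, the theorem gives amplification
$\widetilde\Omega(\sqrt d)$ with polylogarithmic $L$. For fixed $n$ and
$k\to\infty$, it allows $\varepsilon$ to be proportional to $\sqrt d$, so it
also applies when all errors are measured per coordinate.

To compare with Gr\"onwall's inequality, consider the class of centered
distributions with LSI$(1)$ and $\LL(q)\le\LL$. Let $\mathsf A(\LL)$ be the
infimum of all $A$ with the following property: for every $d$ and
$\varepsilon$, some sampler has sampling error at most $A\varepsilon$ on this
class, and same-seed error at most $A\varepsilon$ on its uniformly
$\varepsilon$-close pairs.

\begin{corollary}[Gr\"onwall's bound is nearly optimal]\label{cor:gronwall}
For a universal $c>0$ and all large $\LL$,
\[
\exp(c\,\LL/\ln\LL)\le\mathsf A(\LL)\le\exp(\LL).
\]
\end{corollary}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm:main} with the largest $n$ such
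that $C\ln n\ln\ln n\le\LL$.

For the upper bound, the field $y+\nabla\ln q_t(y)$ has mean zero under $q_t$,
and its Lipschitz constant $\LL_t$ is integrable in $t$. Its norm is therefore
at most $\LL_t\,(|y|+\sqrt d)$, and the probability flow extends to
$t=\infty$. Running it backward from a standard Gaussian seed samples $q$
exactly. By \eqref{eq:close} and Gr\"onwall's inequality, two runs from the
same seed end within
$e^{\LL}\int_0^\infty\varepsilon e^{-t}\,\D t=e^{\LL}\varepsilon$ of each
other.
\end{proof}

If $q$ is $1$-strongly log-concave, then so is $q_t$. Then
$I+\nabla^2\ln q_t\preceq0$, and the same argument gives the factor $1$.

\subsection{Results for $L^2$ score errors}

\begin{theorem}[decorrelation]\label{thm:chaos}
For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for
infinitely many $d$. There is a family of centered distributions on $\R^d$
with a common second moment $\mathfrak m_2^2\ge cd$. Each is a Gaussian
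smoothing of a compactly supported measure and a $1$-Lipschitz image of a
standard Gaussian. Let $\A$ be any sampler with
$W_2(\law\A(q),q)\le c\sqrt d$ on the family.
\begin{enumerate}
\item For every $0<\varepsilon\le\sqrt d$, there are members $q,q'$ with
$\KL(q\|q')\le\varepsilon^2$, $W_2(q,q')\le\varepsilon$, and
\[
\E|\A(q)-\A(q')|^2\ge(1-\delta)\,(1-e^{-c\varepsilon^2})\cdot2\mathfrak m_2^2 .
\]
\item For every $0<\varepsilon\le1$, there are members $q,q'$ with
$\KL(q\|q')\le\varepsilon^2$, $W_2(q,q')\le\varepsilon$, and
$\E|\A(q)-\A(q')|\ge c\,\varepsilon\sqrt d$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:chaos}.
\end{proof}

By \eqref{eq:debruijn}, the integrated score error of these pairs is at most
$\varepsilon$. The quantity $2\mathfrak m_2^2$ is the mean squared distance
between independent samples. Item 2 is optimal up to a constant whenever
$\varepsilon\ge e^{-d}$:

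\begin{proposition}[correlated sampling]\label{prop:upper}
There is an exact sampler such that, for all centered $q,q'$ with densities,
{\rm LSI}$(1)$, and $\KL(q\|q')\le\varepsilon^2\le1$,
\[
\E|\A(q)-\A(q')|\lesssim\varepsilon\,\bigl(\sqrt d+\sqrt{\ln(2/\varepsilon)}\bigr).
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}

\section{Technical overview}

We describe the construction for Theorem~\ref{thm:main} in three steps.

First, take an equal mixture of unit Gaussians at $\pm\rho e^{\ii\theta/2}$ in
the plane. As $\theta$ runs from $0$ to $2\pi$, the mixture returns to itself
with its components exchanged. An output which follows its component cannot
close up, so it must cross a region of probability $e^{-\Omega(\rho^2)}$, and
it must do so quickly. However, that same region makes the log-Sobolev
constant exponentially large.

Second, we connect the components by a detour. Let $z_1,\dots,z_n$ be
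independent uniform phases, put $z_0=e^{\ii\theta/2}$, and let the data be
noisy copies of $x_j=z_j^2$ and $w_j=\rho z_{j-1}z_j$. This is a Lipschitz
image of a product measure, so its log-Sobolev constant does not grow with
$n$. The law is still $2\pi$-periodic in $\theta$, because changing the sign
of every $z_j$ leaves the data unchanged. But the relations
$w_j^2\approx\rho^2x_{j-1}x_j$ force consecutive $x_j$ to have winding numbers
of equal parity. When $x_0=e^{\ii\theta}$ turns once, an output which respects
these relations and closes up must turn all $n$ phases. It therefore travels
a distance of at least $\sqrt n$.

Third, we make the scores globally Lipschitz. This amounts to bounding the
posterior covariance of the data for \emph{every} noisy observation. An
atypical observation could fix the $w_j$ while revealing nothing about the
$x_j$. The whole chain could then rotate rigidly, giving a covariance of order
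$n$. We prevent this by giving $x$ a much larger scale than $w$, and by mixing
a wide Gaussian of tiny weight into each $w_j$. At low noise, the posterior of
$x$ is then strongly log-concave. At high noise, any observation extreme
enough to say much about the phase of $w_j$ is attributed to the wide
Gaussian, and the posterior is a chain with bounded interactions.

Theorem~\ref{thm:chaos} replaces the circle of parameters by a
high-dimensional torus on which every nonconstant character has high
frequency. Any function of the distribution is then sensitive to small changes
of the parameter.

\subsection*{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator
norm. We identify $\R^2$ with $\C$, put $\hat x:=x/|x|$, and let $\varphi_v$
be the density of $\N(0,vI_2)$. In Section~\ref{sec:main}, the symbols $c$,
$C$, and $\lesssim$ involve universal constants, and $n$ is sufficiently
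large.

\section{Proofs for data with Lipschitz scores}\label{sec:main}

\subsection{The construction}

Set
\[
\rho:=12\sqrt{\ln n},\qquad\eta:=e^{-\rho^2},\qquad S:=\rho^2,\qquad R:=\rho^4 .
\]
Let $\nu$ be the law of $R(\rho U+g)$, where $U$ is uniform on the unit circle
and $g\sim\N(0,I_2)$ is independent of $U$. Fix a smooth
$\chi:[0,\infty)\to[0,1]$ which vanishes on $[0,\frac14]$ and equals $1$ on
$[\frac12,\infty)$.

For $\theta\in\R$, draw $z_1,\dots,z_n$ independently from $\nu$ and put
\[
b_0:=e^{\ii\theta/2},\qquad
b_j:=\chi\Bigl(\frac{|z_j|}{R\rho}\Bigr)\hat z_j,\qquad
x_j:=\frac{z_j^2}{|z_j|},\qquad
m_j:=\rho\,b_{j-1}b_j .
\]
Given $z$, draw independently
\[
w_j\sim\mu_{m_j},\qquad\mu_m:=(1-\eta)\,\N(m,I_2)+\eta\,\N(0,S^2I_2).
\]
Let $Q^\theta$ be the law of $(x,w)\in\R^{4n}$.

Since $\nu$ is rotation invariant, the $x_j$ are independent with law $\nu$.
Given $x$, the $z_j$ are determined up to independent uniform signs $\xi_j$.
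The signs $\xi_1,\xi_1\xi_2,\dots,\xi_{n-1}\xi_n$ which these induce on
$m_1,\dots,m_n$ are again independent and uniform. Hence $Q^\theta$ has
density
\begin{equation}\label{eq:density}
Q^\theta(x,w)=\prod_{j=1}^n\nu(x_j)\,\frac{\mu_{m_j}(w_j)+\mu_{-m_j}(w_j)}2 .
\end{equation}
This depends on $m_j$ only through $m_j^2$, which is a function of $x$ and
$e^{\ii\theta}$. Thus $Q^{\theta+2\pi}=Q^\theta$.

Locally, $m_j$ has a smooth branch as a function of $(x_{j-1},x_j)$, or of
$(\theta,x_1)$ when $j=1$. It vanishes when one of its $x$-arguments is near
the origin. Each branch satisfies
\begin{equation}\label{eq:m}
|m_j|\le\rho,\quad|\partial_\theta m_1|\le\rho,\quad
\|\nabla_xm_j\|+\|\partial_\theta\nabla_xm_1\|\lesssim R^{-1},\quad
\|\nabla_x^2m_j\|\lesssim R^{-2}\rho^{-1}.
\end{equation}

\subsection{The winding argument}

\begin{lemma}[cost of closing the loop]\label{lem:winding}
Let $M\ge n$ and $\theta_i:=2\pi i/M$. For any random vectors
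$X_0,\dots,X_M=X_0$ in $\R^{4n}$ on a common probability space,
\[
\frac1M\sum_{i=0}^{M-1}\Bigl\{W_2^2(\law X_i,Q^{\theta_i})+\E|X_{i+1}-X_i|^2\Bigr\}
\ge\frac n{10M^2}.
\]
If $\TV(\law X_i,Q^{\theta_i})\le1/n$ for all $i$, the $W_2^2$ terms may be
omitted.
\end{lemma}
\begin{proof}
\textbf{Most outputs obey the relations.}
With the convention $\hat x_0:=e^{\ii\theta}$, let $\mathcal G_\theta$ be the
set of $(x,w)$ such that, for all $1\le j\le n$,
\[
|x_j|\ge\rho/2,\qquad|w_j|\ge\rho/2,\qquad\operatorname{Re}\zeta_j>0,
\quad\text{where }\zeta_j:=\frac{\hat w_j^2}{\hat x_{j-1}\hat x_j}.
\]
In the construction of $Q^\theta$, we have $|x_j|\ge R\rho/2$ and
$|w_j-m_j|\le\rho/4$ for all $j$, except with probability at most
$n\,(e^{-\rho^2/8}+\eta+e^{-\rho^2/32})\le n^{-2}$. On this event
$m_j^2=\rho^2\hat x_{j-1}\hat x_j$. Moreover, the unit ball around $(x,w)$
lies in $\mathcal G_\theta$, because on that ball
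$|\arg\zeta_j|\le2\arcsin\frac14+O(1/\rho)<\pi/2$. Markov's inequality under
an optimal coupling now gives
\[
\Pr(X_i\notin\mathcal G_{\theta_i})\le W_2^2(\law X_i,Q^{\theta_i})+n^{-2}.
\]
The same bound holds with $\TV$ in place of $W_2^2$.

If the average of the $W_2^2$ terms exceeds $1/n$, the first claim holds
because $1/n\ge n/M^2$. Otherwise, or under the hypothesis on $\TV$, the
expected number of indices with $X_i\notin\mathcal G_{\theta_i}$ is at most
$2M/n$. With probability at least $\frac12$ there are at most $4M/n$ of them.
Fix such an outcome. It suffices to show that
\begin{equation}\label{eq:energy}
\sum_{i=0}^{M-1}|X_{i+1}-X_i|^2\ge\frac n{5M}.
\end{equation}

\textbf{The path jumps or winds.}
Call $i$ \emph{good} if $X_i\in\mathcal G_{\theta_i}$. In cyclic order,
consecutive good indices are at most $4M/n+1\le5M/n$ steps apart. If the
points at two consecutive good indices are at distance at least $1$, then
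\eqref{eq:energy} follows from the Cauchy--Schwarz inequality.

Otherwise, join the points at consecutive good indices by segments to form a
closed polygon. Along each segment, the coordinates $x_j,w_j$ do not vanish
and their arguments change by $O(1/\rho)$, while $\theta$ increases by at most
$10\pi/n$. So the argument of $\zeta_j$ changes by less than $\pi$. Since
$\operatorname{Re}\zeta_j>0$ at both endpoints, this change equals the
difference of the principal arguments. Hence $\zeta_j$ has winding number
zero.

Let $\omega_j$ and $\omega_j'$ be the winding numbers of $x_j$ and $w_j$ about
the origin. We have shown that
\[
\omega_0=1,\qquad\omega_{j-1}+\omega_j=2\omega'_j\quad(1\le j\le n).
\]
Thus every $\omega_j$ is odd. Each of the $n$ planar polygons traced by the
$x_j$ therefore has length at least $1$. By Cauchy--Schwarz, the polygon in
$\R^{4n}$ has length at least $\sqrt n$. The triangle inequality gives
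$\sum_i|X_{i+1}-X_i|\ge\sqrt n$, and another application of Cauchy--Schwarz
gives \eqref{eq:energy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For a noise level $\sigma\ge0$, write
\[
\Psi:=\ln\bigl(Q^\theta*\N(0,\sigma^2I)\bigr),\qquad v:=1+\sigma^2,\qquad
\beta:=\min\{1/v,\;R^2/v^2\}.
\]
We use two estimates from Section~\ref{sec:aux}. Lemma~\ref{lem:lsi} shows
that $Q^\theta$ satisfies LSI$(\lambda^{-2})$ with $\lambda=\rho^{-C}$.
Lemma~\ref{lem:smooth} shows that, everywhere on $\R^{4n}$,
\begin{equation}\label{eq:smooth}
\|\nabla^2\Psi+I/v\|\lesssim\rho^2\beta,\qquad
|\partial_\theta\nabla\Psi|\lesssim\rho^3\sqrt\beta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p^\theta$ be the image of $Q^\theta$ under multiplication by $\lambda$.
It is centered by \eqref{eq:density}, and it satisfies LSI$(1)$. Put
$s:=\lambda e^{-t}$ and $\sigma^2:=s^{-2}-\lambda^{-2}$. Then $p_t^\theta$ is
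the image of $Q^\theta*\N(0,\sigma^2I)$ under multiplication by $s$. Since
$s^{-2}\le v/\lambda^2$, $\beta\le1/v$, and $\sqrt\beta\le R/v$, the estimates
\eqref{eq:smooth} give
\[
\|\nabla^2\ln p_t^\theta\|\lesssim\frac{\rho^2}{s^2v}\le\frac{\rho^2}{\lambda^2},
\qquad
|\partial_\theta\nabla\ln p_t^\theta|\le\frac{C\rho^3R}{sv}\le Be^{-t},
\quad\text{where }B:=\frac{C\rho^7}\lambda .
\]
Next, $I+\nabla^2\ln p_t^\theta=s^{-2}(\nabla^2\Psi+s^2I)$ and
$\D(\sigma^2)=2s^{-2}\,\D t$. Hence
\[
\LL(p^\theta)\le\frac12\int_0^\infty
\Bigl(C\rho^2\beta+\frac1{1+\sigma^2}-\frac1{\lambda^{-2}+\sigma^2}\Bigr)\D(\sigma^2)
\lesssim\rho^2\ln R+\ln\frac1\lambda\lesssim\ln n\,\ln\ln n .
\]

Now set $M:=\lceil2\pi B\sqrt k/\varepsilon\rceil$, which is at least $n$, and
let $q^i:=(p^{\theta_i})^{\otimes k}$. Items 1--3 follow from the bounds
above.

For item 4, apply Lemma~\ref{lem:winding} to each of the $k$ blocks of
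$\lambda^{-1}\A(q^i)$ and add the results. The squared $W_2$ distance is at
least the sum of the squared $W_2$ distances of the block marginals. So for
some $i$,
\[
W_2^2(\law\A(q^i),q^i)+\E|\A(q^i)-\A(q^{i+1})|^2
\ge\frac{\lambda^2kn}{10M^2}\gtrsim\frac{\lambda^2}{B^2}\,n\varepsilon^2 .
\]
Since $B/\lambda\le(\ln n)^C$, item 4 follows. The last assertion of the
theorem follows in the same way from the last assertion of the lemma.
\end{proof}

\subsection{Auxiliary lemmas}\label{sec:aux}

We first study one factor of \eqref{eq:density} after adding noise. Put
\[
\bar v:=S^2+\sigma^2,\qquad\kappa:=\frac1v-\frac1{\bar v},\qquad
\alpha:=\frac1{v\sqrt\kappa}.
\]
Direct calculation gives
\[
\alpha^2=\frac1v+\frac1{S^2-1}\le2,\qquad\kappa\le\beta,\qquad
\frac1v\le\min\{\alpha,\sqrt\beta\}.
\]
The density of $\frac12(\mu_m+\mu_{-m})*\N(0,\sigma^2I_2)$ at $u$ is
$\eta\,\varphi_{\bar v}(u)\,e^{f(u,m)}$, where
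\[
f(u,m):=\ln\bigl(1+e^{\ell(u,m)}+e^{\ell(u,-m)}\bigr),\qquad
\ell(u,m):=\ln\frac{(1-\eta)\bar v}{2\eta v}-\frac{\kappa|u|^2}2
+\frac{\langle u,m\rangle}v-\frac{|m|^2}{2v}.
\]

\begin{lemma}[bounds for one factor]\label{lem:site}
For all $\sigma\ge0$, $u\in\R^2$, and $|m|\le\rho$,
\[
|\nabla_mf|\lesssim\alpha\rho,\quad|\nabla_uf|\lesssim\rho\sqrt\beta,\quad
\|\nabla_m^2f\|\lesssim\rho^2,\quad
\|\nabla_u\nabla_mf\|\lesssim\rho^2\sqrt\beta,\quad
\|\nabla_u^2f\|\lesssim\rho^2\beta .
\]
The same bounds hold for $\ln(1+2e^{\ell(u,m)})$.
\end{lemma}
\begin{proof}
Let $r:=\sqrt\kappa\,|u|$, so that $|u|/v=\alpha r$, and let
$\ell_\pm:=\ell(u,\pm m)$. The constant term of $\ell$ is at most
$\rho^2+2\ln S\le2\rho^2$. Hence
\[
\ell_\pm\le2\rho^2-r^2/2+\sqrt2\,r\rho\le4\rho^2-r^2/4 .
\]
The weights $a_\pm:=e^{\ell_\pm-f}$ are thus at most
$\min\{1,e^{4\rho^2-r^2/4}\}$, so $a_\pm\,(r+\rho)^j\lesssim\rho^j$ for
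$j=1,2$. We also have
\[
|\nabla_m\ell_\pm|\le\alpha(r+\rho),\quad
|\nabla_u\ell_\pm|\le\sqrt\beta\,(r+\rho),\quad
\|\nabla_u^2\ell_\pm\|=\kappa,\quad
\|\nabla_m^2\ell_\pm\|=\|\nabla_u\nabla_m\ell_\pm\|=\frac1v .
\]
The claims follow by substituting into
\[
\nabla f=\sum_\pm a_\pm\nabla\ell_\pm,\qquad
\nabla^2f=\sum_\pm a_\pm\bigl(\nabla^2\ell_\pm+(\nabla\ell_\pm)^{\otimes2}\bigr)
-(\nabla f)^{\otimes2}.
\]
For the last assertion, replace $\ell_-$ by $\ell_+$ throughout.
\end{proof}

\begin{lemma}[global smoothness]\label{lem:smooth}
The estimates \eqref{eq:smooth} hold for all $\sigma\ge0$ and all $\theta$.
\end{lemma}
\begin{proof}
Write $(y,u)$ for the noisy version of $(x,w)$, so that
$\Psi=\Psi(y,u,\theta)$. We use the fact that the Hessian of $\ln\int e^H$
with respect to parameters of $H$ is $\E\nabla^2H+\Cov(\nabla H)$. Here the
moments are taken under the probability measure proportional to $e^H$.

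\textbf{Low noise: $\sigma\le S$.}
In this range $\beta=1/v\ge1/(2\rho^4)$. We have
$e^\Psi=\E\,e^{W(y-g,u,\theta)}$ with $g\sim\N(0,\sigma^2I_{2n})$, where
\[
W(x,u,\theta):=\sum_{j=1}^n
\bigl\{\ln\nu(x_j)+\ln(\eta\varphi_{\bar v}(u_j))+f(u_j,m_j)\bigr\}.
\]
Since $\nabla^2\ln\nu(x)=R^{-2}\{\Cov(\rho U\mid x)-I\}$, we have
$\|\nabla^2\ln\nu\|\le\rho^2/R^2$. Each variable occurs in at most two
summands of $W$. Thus each block of the Hessian of $W$ has norm at most a
constant times the largest norm of that block for one summand. By
\eqref{eq:m} and Lemma~\ref{lem:site},
\[
\|\nabla_x^2W\|\lesssim\rho^{-6},\quad
\|\nabla_x\nabla_uW\|\lesssim\rho^{-2}\sqrt\beta,\quad
\|\nabla_u^2W\|\lesssim\rho^2\beta,\quad
|\partial_\theta W|\lesssim\rho^2,\quad
|\partial_\theta\nabla W|\lesssim\rho^3\sqrt\beta,
\]
where $\nabla=\nabla_{(x,u)}$. In particular, $\|\nabla^2W\|\lesssim\rho^2\beta$
and $\|\nabla_x\nabla W\|\lesssim\rho^{-2}\sqrt\beta$. This settles the case
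$\sigma=0$, in which $\Psi=W$.

For $\sigma>0$ we have $\sigma^{-2}\ge\rho^{-4}$, so the law of $g$ tilted by
$e^W$ is $\frac1{2\sigma^2}$-strongly log-concave. Its Poincar\'e inequality
gives $\|\Cov(\nabla W)\|\lesssim\sigma^2\rho^{-4}\beta\le\beta$. By
Cauchy--Schwarz, $|\Cov(\nabla W,\partial_\theta W)|\lesssim\rho^2\sqrt\beta$.
Both estimates in \eqref{eq:smooth} follow.

\textbf{High noise: $\sigma>S$.}
Up to an additive constant, $\Psi=\ln\int e^H\,\nu^{\otimes n}(\D x)$, where
\[
H:=\sum_{j=1}^n\Bigl\{-\frac{|y_j-x_j|^2}{2\sigma^2}-\frac{|u_j|^2}{2\bar v}
+f(u_j,m_j)\Bigr\}.
\]
The posterior is
$\pi(\D x)\propto\prod_je^{f(u_j,m_j)}\,\nu_j(\D x_j)$, where $\nu_j$ is the
probability measure proportional to $\varphi_{\sigma^2}(y_j-\cdot)\,\nu$. Now
$\alpha\lesssim\rho^{-2}$. By Lemma~\ref{lem:site}, the oscillation of
$f(u_j,\cdot)$ on $\{|m|\le\rho\}$ is therefore bounded by a universal
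constant, for every $u_j$. This has two consequences.

First, $\pi$ is a Markov chain whose transition kernels $K_j$ from $x_{j-1}$
to $x_j$ satisfy $K_j(x,\cdot)\ge cK_j(x',\cdot)$ for all $x,x'$. If $\pi_j$
denotes the $j$th marginal, then $K_j=c\pi_j+(1-c)K_j'$ for a Markov kernel
$K_j'$ carrying $\pi_{j-1}$ to $\pi_j$. So $K_j$ contracts centered functions
from $L^2(\pi_j)$ to $L^2(\pi_{j-1})$ by the factor $1-c$. For functions
$h_j=h_j(x_{j-1},x_j)$, the absolute correlation of $h_j$ and $h_{j'}$ is thus
at most $(1-c)^{j'-j-1}$ when $j<j'$. Summing,
\begin{equation}\label{eq:chain}
\Var_\pi\sum_jh_j\lesssim\sum_j\Var_\pi h_j .
\end{equation}

Second, $\pi_j\le C\nu_j$. Under $\nu_j$, and given the variable $U$ in the
definition of $\nu$, the point $x_j$ is Gaussian with covariance at most
$\min\{\sigma,R\}^2I_2$ and mean $(\sigma^2R\rho U+R^2y_j)/(\sigma^2+R^2)$.
Since $\sigma^2R/(\sigma^2+R^2)\le\min\{\sigma,R\}$, we get
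$\|\Cov_\pi(x_j)\|\lesssim\rho^2\min\{\sigma,R\}^2\lesssim\rho^2\beta\sigma^4$.

Let $\nabla=\nabla_{(y,u)}$ and let $(e,e')$ be a unit vector. Up to a term
not depending on $x$,
\[
\langle(e,e'),\nabla H\rangle=\sum_j\bigl\{\sigma^{-2}\langle e_j,x_j\rangle
+\langle e'_j,\nabla_uf(u_j,m_j)\rangle\bigr\}.
\]
Hence \eqref{eq:chain} and Lemma~\ref{lem:site} give
$\|\Cov_\pi(\nabla H)\|\lesssim\rho^2\beta$. The matrix $\nabla^2H+I/v$ is
block diagonal, with blocks $-I_2/(\sigma^2v)$ and $\kappa I_2+\nabla_u^2f$,
so its norm is also $O(\rho^2\beta)$. Finally,
$|\partial_\theta H|\lesssim\rho^2$ and
$|\partial_\theta\nabla H|\lesssim\rho^3\sqrt\beta$. Both estimates in
\eqref{eq:smooth} follow as before.
\end{proof}

\begin{lemma}[log-Sobolev inequality]\label{lem:lsi}
The measure $Q^\theta$ satisfies {\rm LSI}$(\rho^C)$.
\end{lemma}
\begin{proof}
The map $z\mapsto z^2/|z|$ is $2$-Lipschitz, so it suffices to treat the law
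of $(z,w)$.

\textbf{The marginal of $z$.}
We can write $U=e^{2\pi\ii\Phi(g')}$, where $g'\sim\N(0,1)$ has distribution
function $\Phi$. So $\nu$ is an $O(R\rho)$-Lipschitz image of a standard
Gaussian, and $\nu^{\otimes n}$ satisfies LSI$(C_1)$ with $C_1\le\rho^C$.

\textbf{The conditional law of $w$.}
Fix $|m|\le\rho$, and let the subscripts $0$ and $1$ refer to $\N(m,I_2)$ and
$\N(0,S^2I_2)$. The ratio of the first density to the second is at most
$S^2\exp(\frac{\rho^2}{2(S^2-1)})\le2S^2$. Therefore
$(\E_0g-\E_1g)^2\le2S^2\Var_1g$ for any function $g$.

On two points with weights $1-\eta$ and $\eta$, a function with values
$a_0^2,a_1^2$ has entropy at most
$\frac{\eta(1-\eta)}{1-2\eta}\ln(\frac{1-\eta}\eta)\,(a_0-a_1)^2$
\cite{DS}. Apply this with $a_i:=(\E_ig^2)^{1/2}$. Since
$(a_0-a_1)^2\le\Var_0g+\Var_1g+(\E_0g-\E_1g)^2$, we obtain
\[
\Ent_{\mu_m}g^2\le(1-\eta)\Ent_0g^2+\eta\Ent_1g^2
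+C\eta\rho^2\,(\Var_0g+S^2\Var_1g).
\]
The Gaussian log-Sobolev and Poincar\'e inequalities bound the right side by
$\rho^C\,\E_{\mu_m}|\nabla g|^2$. Thus $\mu^z:=\bigotimes_j\mu_{m_j}$
satisfies LSI$(C_2)$ with $C_2\le\rho^C$, uniformly in $z$.

\textbf{The joint law.}
At $\sigma=0$ we have
$\ln\mu_m(w)=\ln(\eta\varphi_{S^2}(w))+\ln(1+2e^{\ell(w,m)})$. The map
$z\mapsto(m_j)_j$ is $O(1)$-Lipschitz. So Lemma~\ref{lem:site} gives
$\|\nabla_z\nabla_w\ln\mu^z(w)\|\le K$ with $K\lesssim\rho^2$.

For a positive smooth function $h(z,w)$, put $\bar h(z):=\E_{\mu^z}h$. Then
\[
\nabla\bar h=\E_{\mu^z}\nabla_zh+\Cov_{\mu^z}(h,\nabla_z\ln\mu^z).
\]
The covariance has norm at most $K\bar h\,W_2(h\mu^z/\bar h,\mu^z)$. By
\eqref{eq:talagrand} and Cauchy--Schwarz,
\[
\frac{|\nabla\bar h|^2}{\bar h}\le2\,\E_{\mu^z}\frac{|\nabla_zh|^2}h
+2K^2C_2^2\,\E_{\mu^z}\frac{|\nabla_wh|^2}h .
\]
Apply the two log-Sobolev inequalities to the two terms of
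$\Ent h=\E\Ent_{\mu^z}h+\Ent_{\nu^{\otimes n}}\bar h$. This yields
LSI$(C_2+2C_1(1+K^2C_2^2))$ for the law of $(z,w)$.
\end{proof}

\section{Proofs for $L^2$ score errors}\label{sec:chaos}

\subsection{The construction}

We use Gallager's theorem on low-density parity-check codes \cite{Gal}. For
each integer $K\ge4$ there is $c_0>0$ such that, for all large multiples $n$
of $K$, there is a matrix $G\in\{0,1\}^{(3n/K)\times n}$ with three ones in
each column and $K$ ones in each row, whose nonzero kernel vectors over
$\mathbb F_2$ have weight at least $c_0n$.

Every nonzero $\xi\in\mathbb Z^n$ with $G\xi=0$ then has at least $c_0n$
nonzero entries. To see this, divide $\xi$ by the greatest common divisor of
its entries and reduce modulo $2$.

Let $\tau:=\delta/100$, $K:=\lceil6\tau^{-2}\ln(10/\tau)\rceil$, and $d:=2n$.
Write $\T:=\R/2\pi\mathbb Z$. For $a\in\T^n$, let $q^a$ be the law of
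\[
e^{\ii(a+G^{\mathsf T}\phi)}+\frac\tau{\sqrt2}\,Z\ \in\ \C^n ,
\]
where the exponential acts entrywise, $\phi$ is uniform on $\T^{3n/K}$, and
$Z\sim\N(0,I_d)$ is independent of $\phi$. This law is centered and has second
moment $(1+\tau^2)n$. Using the same $\phi$ for two parameters, and convexity
of the KL divergence, gives
\begin{equation}\label{eq:shift}
\KL(q^a\|q^{a+b})\le|b|^2/\tau^2,\qquad W_2(q^a,q^{a+b})\le|b|
\qquad(b\in\R^n).
\end{equation}

Since $\|G\|\le\sqrt{3K}$, each $q^a$ is a Lipschitz image of a standard
Gaussian, with a constant depending only on $\delta$. Dividing the data by
this constant preserves \eqref{eq:shift} and changes only the constant $c$ in
the theorem. We may therefore work with the unscaled family.

\subsection{Proof of Theorem~\ref{thm:chaos}}

\begin{proof}
Suppose that the sampling error is at most $\tau\sqrt n$. Let $a$ be uniform
on $\T^n$ and independent of the seed. Put $F(a):=\A(q^a)$ and
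$\bar F:=\E_aF(a)$, which depends only on the seed. Let $r(a)$ be the distance
from $F(a)$ to the set
\[
\mathcal M_a:=\{e^{\ii(a+G^{\mathsf T}\phi)}:\phi\in\T^{3n/K}\},
\]
all of whose points have norm $\sqrt n$. Then
$(\E r^2)^{1/2}\le2\tau\sqrt n$.

\textbf{The output varies with the parameter.}
Fix a unit vector $y\in\R^d$. For each $\phi$, the variable
$\langle y,e^{\ii(a+G^{\mathsf T}\phi)}\rangle$ is a sum of independent
centered terms bounded by the $|y_j|$, so it is $1$-sub-Gaussian. Round each
coordinate of $\phi$ to a grid of at most $10/\tau$ points, with error at most
$\tau/3$. This moves $e^{\ii(a+G^{\mathsf T}\phi)}$ by at most $\tau\sqrt n$.
Therefore
\[
\E_a\sup_{x\in\mathcal M_a}\langle y,x\rangle
\le\tau\sqrt n+\sqrt{(6n/K)\ln(10/\tau)}\le2\tau\sqrt n .
\]
For each seed, take $y$ in the direction of $\bar F$. This gives
$|\bar F|\le2\tau\sqrt n+\E_ar$, and hence
\begin{equation}\label{eq:spread}
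\E|F-\bar F|\ge\sqrt n-\E r-\E|\bar F|\ge(1-6\tau)\sqrt n .
\end{equation}

\textbf{All of this variation has high frequency.}
For every $\phi$ we have $q^{a+G^{\mathsf T}\phi}=q^a$, so $F$ is invariant
under these translations. For each seed, its Fourier coefficients
$\widehat F(\xi)$ therefore vanish unless $G\xi=0$.

Let $h:=\tau\varepsilon/\sqrt n\le1$, let $b$ be independent and uniform on
$[-h,h]^n$, and put $\Delta:=|F(a+b)-F(a)|$. By \eqref{eq:shift}, every such
pair has KL divergence at most $\varepsilon^2$ and $W_2$ distance at most
$\varepsilon$. Write $\sinc x:=\sin(x)/x$. For nonzero integers $l$ we have
$|\sinc(hl)|\le\sinc h\le e^{-h^2/7}$. Parseval's identity and
\eqref{eq:spread} now give
\[
\E\Delta^2=2\sum_{\xi\ne0}\Bigl(1-\prod_{j=1}^n\sinc(h\xi_j)\Bigr)\E|\widehat F(\xi)|^2
\ge2\,(1-e^{-c_0\tau^2\varepsilon^2/7})\,(1-6\tau)^2\,n .
\]
Since $(1-6\tau)^2\ge(1-\delta)(1+\tau^2)$, some fixed choice of $(a,b)$
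proves item 1.

\textbf{The first moment.}
Take $\varepsilon=\varepsilon_0$, where $\varepsilon_0\ge1$ depends only on
$\delta$ and is large enough that the last display gives
$\E\Delta^2\ge3n/2$. We have $\Delta\le2\sqrt n+r(a)+r(a+b)$. So either
$\Delta\le3\sqrt n$ or $\Delta\le3\,(r(a)+r(a+b))$. It follows that
\[
\E\Delta^2\le3\sqrt n\,\E\Delta+144\tau^2n,
\]
and thus $\E\Delta\ge\sqrt n/3$.

Fix $(a,b)$ for which this bound holds on average over the seed. Given
$\varepsilon\le1$, cut the segment from $a$ to $a+b$ into
$\lceil\varepsilon_0/\varepsilon\rceil$ equal pieces. By the triangle
inequality and \eqref{eq:shift}, the endpoints of one of the pieces prove
item 2.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{sec:upper}

\begin{proof}
Following \cite{AS}, let the seed be a unit-rate Poisson process of points
$(x,h,t)\in\R^d\times\R_+\times\R_+$. Among the points with $h\le q(x)$,
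output the location $x$ of the one with the smallest $t$. It has law $q$.

The outputs for $q$ and $q'$ agree if the first point under $\max\{q,q'\}$
also lies under $\min\{q,q'\}$. So the event $E$ that they differ has
probability at most $2\TV(q,q')\le\sqrt2\,\varepsilon$. Under LSI$(1)$, a
centered vector $X$ satisfies $\Pr(|X|\ge\sqrt d+u)\le e^{-u^2/2}$.
Integrating this tail gives
$\E[|X|\mathbf 1_E]\lesssim\varepsilon\,(\sqrt d+\sqrt{\ln(2/\varepsilon)})$
for each of the two outputs.
\end{proof}

\section{Conclusion}

The polynomial guarantee of \cite{CCL} on the law of an SGM has no counterpart
for individual seeds that is both dimension-free and polynomial in $L$. This
remains true under an LSI, with uniformly accurate scores, and with unlimited
computation. An explanation of the reproducibility observed in practice must
therefore use more than isoperimetry and moderate smoothness. Our bounds do
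not restrict couplings designed for one given pair of models, such as
reflection couplings, since these need not arise from a common seed.

Two gaps remain. We do not know whether the factor $\ln\LL$ in
Corollary~\ref{cor:gronwall} is necessary; in our example it comes from the
separation of scales. We also do not know whether the complete decorrelation
of Theorem~\ref{thm:chaos} can occur with polylogarithmic $L$, or with a score
error that is $O(1)$ at each noise level rather than in the integrated sense.

\end{document}
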